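# Sharp Utility Guarantees for Limited-Size Committees in Auction-Based Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a requester who buys answers to a binary question from $n$ independent workers with known accuracies and private costs. The two answers are equally likely, and a worker's accuracy does not depend on which is true. Liu, Shen and Shen proved that a committee of at most $k$ workers retains a $1/\lceil n/k\rceil$ fraction of the optimal utility. We show that the worst-case fraction lies between $\sqrt{(k-1)/n}$ and $\sqrt{(k+1)/n}$. If $k=1$, $k$ is even, or $n$ is odd, it equals $\mu_k/\mu_n$, where $\mu_j$ is the expected distance from the origin of a $j$-step simple random walk. In the remaining case this formula can fail, and we determine the fraction up to a factor $1+1/n$.

**Keywords:** Committee selection · Auction · Crowdsourcing system

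## 1 Introduction

A crowdsourcing platform lets a requester put one question to many workers and combine their answers. Additional answers make the result more reliable, but each must be paid for. When workers differ in skill and name their own prices, the requester has to decide which of them are worth hiring.

Liu, Shen and Shen [7] formulate this decision as an auction. Their optimal mechanism maximizes the value of a committee minus its virtual cost. Since they find that evaluating a committee is #P-hard, they also consider committees of at most $k$ of the $n$ workers. They prove that the best such committee earns at least $1/\lceil n/k\rceil$ of the optimal utility [7, Theorem 4].

Their argument uses only the subadditivity of a committee's value, which cannot give a ratio above $k/n$. Independent votes suggest that a square root should appear. The obstacle is that utility is a difference. If costs consume most of the value, then losing a constant factor of the value may erase all of the utility.

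In this paper, we prove the square-root law with its sharp constant. Let $\rho(n,k)$ be the worst-case ratio between the best utility with at most $k$ workers and the unrestricted optimum, and let $\mu_j=j\,2^{1-j}\binom{j-1}{\lfloor (j-1)/2\rfloor}$. We show that

$$\rho(n,k)=\frac{\mu_k}{\mu_n}\qquad\text{if $k=1$, $k$ is even, or $n$ is odd.}$$

In the remaining case we do not find the exact value, but prove $\frac{n}{n+1}\cdot\frac{\mu_k}{\mu_n}\le\rho(n,k)\le\frac{\mu_k}{\mu_n}$. The new guarantee is strictly better than the old one for every $k<n$. For three workers out of 101, it rises from $1/34\approx0.029$ to the optimal value of about $0.187$.

### 1.1 Related Works

The closest work is [7]. We take from it the model and the idea of comparing a committee with its subcommittees. Its proof partitions the committee, whereas ours uses overlapping subcommittees chosen according to skill.

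In voting theory, Nitzan and Paroush [9] identify the optimal aggregation rule as a weighted majority, and Berend and Kontorovich [2] bound its error. Cao et al. [3] and Li and Liu [6] select workers under a budget, and Revel, Lin and Halpern [11] study the most accurate size of a majority-voting body. These works concern accuracy rather than value net of costs.

Another line of work estimates the total variation distance between product distributions, of which a committee's advantage over guessing is a special case. Kontorovich [4] shows that for accuracies $a_i$ this advantage is within constant factors of $\min\{1,(\sum_i(2a_i-1)^2)^{1/2}\}$. Avital et al. [1] give a constant-factor formula for general products. These estimates yield the order $\sqrt{k/n}$ when all costs are zero, but they do not control the utility once costs are subtracted. We use an exact formula for the distance from [5], and a standard identity for influences in weighted majority votes [10].

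## 2 Model

We work in the model of [7]. The true answer is uniform on $\{-1,1\}$, and the set of workers is $N=\{1,\dots,n\}$. Given the true answer, the workers respond independently, and worker $i$ is correct with a known probability $a_i\in[1/2,1]$. The requester gains $R>0$ for a correct decision and loses $R$ for a wrong one.

Let $A(C)$ be the accuracy of a committee $C\subseteq N$ under optimal aggregation, and put $V(C)=2A(C)-1$. The requester's utility is $R\,V(C)$ minus her payments. If $P_+$ and $P_-$ are the distributions of the committee's responses under the two answers, then

$$V(C)=\frac12\sum_{x\in\{-1,1\}^C}|P_+(x)-P_-(x)|. \tag{1}$$

Worker $i$ has a private cost $c_i$. The costs are independent, and $c_i$ has a known distribution $F_i$ with a continuous positive density $f_i$ on a compact interval in $\mathbb R_+$. A hiring policy maps reported costs to a committee and payments. We require truthful reporting to be a dominant strategy (incentive compatibility) and to give every worker non-negative utility (individual rationality).

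The virtual cost of worker $i$ is $c_i+F_i(c_i)/f_i(c_i)$. We write $\varphi_i=\overline\varphi_i(c_i)$ for its ironed version [8], which is non-negative and non-decreasing in $c_i$. Define

$$U(C)=R\,V(C)-\sum_{i\in C}\varphi_i,\qquad U_k=\max_{|C|\le k}U(C).$$

Thus $0=U_0\le U_1\le\cdots$, and $U_k=U_n$ for $k\ge n$.

**Definition 1 (Worst-Case Ratio).** *For $1\le k\le n$, let $\rho(n,k)$ be the infimum of $U_k/U_n$ over all $R>0$, $a\in[1/2,1]^n$ and $\varphi\in\mathbb R_+^n$ with $U_n>0$.*

## 3 Problem Analysis

In this section, we reduce the problem to inequalities about sums of random signs. The link with hiring policies is the procurement form of Myerson's theorem, as in [7].

**Lemma 1 (Myerson [8]).** *Among incentive-compatible, individually rational policies that hire at most $k$ workers, the maximum expected utility is $\mathbb E[U_k]$. It is attained by hiring a committee that achieves $U_k$, with ties broken in a fixed order, and paying each hired worker the supremum of the reports at which he would still be hired.*

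For constant $k$, this committee can be found from the virtual costs by enumeration, using polynomially many arithmetic operations.

The worst-case value of $\mathbb E[U_k]/\mathbb E[U_n]$ is also $\rho(n,k)$. Indeed, $U_k\ge\rho(n,k)U_n$ holds for every cost profile. Conversely, any fixed vector $\varphi$ is approximated by costs uniform on $[\varphi_i,\varphi_i+\eta]$, whose virtual costs lie in $[\varphi_i,\varphi_i+2\eta]$. We therefore treat $\varphi$ as fixed.

Since (1) is continuous in the accuracies, we may assume $1/2<a_i<1$. Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and define

$$w_i=\frac12\ln\frac{a_i}{1-a_i},\qquad Z_C=\sum_{i\in C}w_i\xi_i,\qquad L(C)=\mathbb E|Z_C|.$$

The $w_i$ are the Nitzan–Paroush weights. We write $w(C)=\sum_{i\in C}w_i$ and $z_+=\max\{z,0\}$, and we use $C+i$ and $C-i$ for adding and removing a worker.

Put $\Pi_C=\prod_{i\in C}\cosh w_i$. As $a_i=e^{w_i}/(2\cosh w_i)$, we have $P_\pm(x)=2^{-|C|}e^{\pm\sum_i w_ix_i}/\Pi_C$. Hence (1) becomes the following special case of [5, Theorem 1]:

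$$V(C)=\frac{\mathbb E\sinh|Z_C|}{\Pi_C}. \tag{2}$$

For a real $z$, a weight $w\ge0$ and a uniform sign $\xi$, checking the cases $|z|\ge w$ and $|z|<w$ gives

$$\mathbb E|z+w\xi|=\max\{|z|,w\}=|z|+(w-|z|)_+, \tag{3}$$

$$\mathbb E\sinh|z+w\xi|=\cosh w\,\sinh|z|+\sinh\big((w-|z|)_+\big). \tag{4}$$

In particular, $L$ is non-decreasing in each weight, and $L(C)\ge w_i$ for $i\in C$. The next lemma says that a subcommittee keeps at least as large a share of $V$ as it does of $L$.

**Lemma 2.** *If $S\subseteq C$ and $C\ne\emptyset$, then $V(S)/V(C)\ge L(S)/L(C)$.*

*Proof.* It suffices to treat $S=C-i$, since the ratios multiply as workers are removed one at a time. Let $T=(w_i-|Z_S|)_+$. By (2), (3) and (4),

$$L(C)-L(S)=\mathbb E T,\qquad V(C)-V(S)=\frac{\mathbb E\sinh T}{\Pi_C}.$$

Put $\kappa=\sinh(L(C))/L(C)$. We have $0\le T\le w_i\le L(C)$, so convexity gives $\sinh T\le\kappa T$. Jensen's inequality gives $\mathbb E\sinh|Z_C|\ge\kappa L(C)$. Therefore

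$$\frac{V(C)-V(S)}{V(C)}=\frac{\mathbb E\sinh T}{\mathbb E\sinh|Z_C|}\le\frac{\mathbb ET}{L(C)}=\frac{L(C)-L(S)}{L(C)}.\qquad\square$$

No constant factor is lost in this comparison, so we can subtract the costs.

**Lemma 3.** *Let $S_1,\dots,S_r$ be subsets of a non-empty committee $C$, with repetitions allowed. If each worker belongs to at most $q$ of them and $\sum_jL(S_j)\ge qL(C)$, then $\sum_jU(S_j)\ge qU(C)$.*

*Proof.* Lemma 2 gives $\sum_jV(S_j)\ge qV(C)$. Since $\varphi_i\ge0$, the total virtual cost of the $S_j$ is at most $q\sum_{i\in C}\varphi_i$. □

### 3.1 Simple Case of Equal Weights

Let $B_j=\xi_1+\dots+\xi_j$. A committee of $j$ workers of weight 1 has $L=\mathbb E|B_j|=\mu_j$, by the classical formula for the simple random walk. Here $\mu_0=0$ and $\mu_1=1$, and the formula for $\mu_j$ gives

$$\mu_{j+1}=\mu_j\quad(j\text{ odd}),\qquad \mu_{j+1}=\frac{j+1}{j}\mu_j\quad(j\ge2\text{ even}). \tag{5}$$

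We will use two consequences:

$$\mu_{m+1}=\mu_{m-1}+\frac{\mu_m}{m}\quad(m\ge1),\qquad \mu_{m+2}=\frac{m+2}{m+1}\mu_m\quad(m\text{ odd}). \tag{6}$$

## 4 Utility Approximation with Limited-Size Committee

We now prove our main result by extending the two recurrences in (6), as inequalities, to arbitrary weights and costs.

**Theorem 1.** *Let $1\le k\le n$. For all accuracies and all non-negative virtual costs,*

$$U_k\ge\frac{\mu_k}{\mu_n}\,U_n\qquad\text{if $k=1$, $k$ is even, or $n$ is odd.}$$

*In the remaining case, $U_k\ge\dfrac{\mu_k}{\mu_{n+1}}\,U_n=\dfrac{n}{n+1}\cdot\dfrac{\mu_k}{\mu_n}\,U_n$.*

The proof needs three lemmas, for which we fix some notation. Let $M$ be a set of $m\ge1$ workers with weights at least 1. For a vote $x\in\{-1,1\}^M$, put $Z(x)=\sum_{i\in M}w_ix_i$, and suppose that $Z$ never vanishes. The *margin* of $x$ is $h(x)=|Z(x)|$. Its *winners* and *losers* are

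$$Q(x)=\{i:x_i=\operatorname{sgn}Z(x)\},\qquad P(x)=M\setminus Q(x),$$

so $w(Q(x))>w(P(x))$.

Let $x^i$ be $x$ with coordinate $i$ reversed, and let $x^{ij}=(x^i)^j$. An edge $\{x,x^i\}$ is *pivotal* if $Z$ has opposite signs at its ends. Its two margins then sum to $2w_i$. If $h(x)<2$, the pivotal edges at $x$ are exactly those with $i\in Q(x)$.

**Lemma 4.** *For $\ell\in\{0,1\}$, let $L_i^\ell$ be the value of $L(M)$ after $w_i$ is replaced by $\ell$. Then*

$$\sum_{i\in M}L_i^\ell-(m-1)L(M)=2^{-m}\sum_{\{x,y\}\text{ pivotal}}\max\{2\ell,\,|h(x)-h(y)|\}.$$

*Proof.* Let $Y_i=|Z_{M-i}|$. The standard influence identity (see [10]) reads

$$L(M)=\sum_iw_i\,\mathbb E[\xi_i\operatorname{sgn}Z_M]=\sum_iw_i\Pr[Y_i<w_i].$$

By (3), $L(M)-L_i^\ell=\mathbb E[(w_i-\max\{\ell,Y_i\})\mathbf 1_{Y_i<w_i}]$. Summing over $i$ shows that the left side of the lemma equals $\sum_i\mathbb E[\max\{\ell,Y_i\}\mathbf 1_{Y_i<w_i}]$.

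The sign patterns on $M-i$ with $Y_i<w_i$ correspond to the pivotal edges in direction $i$. Each has probability $2^{1-m}$, and the margins of its edge are $w_i\pm Y_i$. This gives the right side. □

The first application removes the weakest worker and at most one other.

**Lemma 5.** *For arbitrary positive weights, let $|M|=m\ge1$ and $t\notin M$, with $w_t\le\min_{i\in M}w_i$. Then*

$$m\,L(M+t)\le L(M)+\sum_{i\in M}L(M-i).$$

*Proof.* By scaling, assume $w_t=1$. By continuity, we may slightly increase the weights in $M$ so that $Z$ never vanishes. Equation (3) gives $L(M+t)=L(M)+\mathbb E(1-|Z_M|)_+$. By Lemma 4 with $\ell=0$, it remains to show

$$\sum_{\{x,y\}\text{ pivotal}}|h(x)-h(y)|\ge m\sum_x(1-h(x))_+. \tag{7}$$

Take a vote $x$ with $h=h(x)<1$. Its pivotal edges contribute

$$\sum_{i\in Q(x)}2(w_i-h)\ge2w(Q(x))(1-h)\ge w(M)(1-h)\ge m(1-h).$$

The other end of each such edge has margin $2w_i-h>1$. Thus no edge is counted twice when we sum over $x$, and (7) follows. □

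For odd $k$, we need a version in which all subcommittees have the same odd size.

**Lemma 6.** *For arbitrary positive weights, let $|M|=m$ be odd and let $s\notin M$ satisfy $w_s\le\min_{i\in M}w_i$. Let $C=M+s$, or let $C=M+s+t$ for a further worker $t$ with $w_t\le w_s$. Then*

$$(m+1)L(C)\le2L(M)+\sum_{i\in M}L(M-i+s).$$

*Proof.* As before, assume that $w_s=1$ and that $Z$ never vanishes on $\{-1,1\}^M$. Let $\xi,\xi'$ be two further independent signs. Monotonicity and (3) give

$$L(C)\le\mathbb E|Z_M+\xi+\xi'|=L(M)+\tfrac12\,\mathbb E(2-|Z_M|)_+.$$

By Lemma 4 with $\ell=1$, it suffices to show

$$\sum_{\{x,y\}\text{ pivotal}}\max\{2,|h(x)-h(y)|\}\ge\frac{m+1}{2}\sum_x(2-h(x))_+. \tag{8}$$

*Step 1: reduction to votes won by a minority.* Define the *surplus* of a pivotal edge by

$$\sigma(x,y)=\max\{2,|h(x)-h(y)|\}-(2-h(x))_+-(2-h(y))_+.$$

For an edge in direction $i$, we have

$$\sigma(x,y)=\begin{cases}2w_i-2,&h(x)\le2,\ h(y)\le2,\\ \max\{h(x),\,h(y)-2\},&h(x)\le2<h(y).\end{cases} \tag{9}$$

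If both margins exceed 2, then $\sigma\ge2$. So every surplus is non-negative.

A vote with margin below 2 lies on $|Q(x)|$ pivotal edges. Hence (8) is equivalent to

$$\sum_{\{x,y\}\text{ pivotal}}\sigma(x,y)\ge\sum_{x:\,h(x)<2}\Big(\frac{m+1}2-|Q(x)|\Big)(2-h(x)).$$

Let $d(x)=|P(x)|-|Q(x)|$, which is odd. The coefficient in parentheses equals $(d(x)+1)/2$. It is non-positive when $d(x)<0$, and at most $d(x)$ when $d(x)>0$. Call $x$ an *upset* if $h(x)<2$ and $d(x)>0$. It is enough to prove

$$\sum_{\{x,y\}\text{ pivotal}}\sigma(x,y)\ge\sum_{x\text{ upset}}d(x)\,(2-h(x)). \tag{10}$$

*Step 2: finding surplus for one upset.* Call a pivotal edge a *reserve* edge if one end has margin above 2, while the other has margin below 2 and is not an upset. Let $\sigma^*$ equal $\sigma$ on reserve edges and 0 on all other edges of the cube.

Fix an upset $x$, and abbreviate $h(x),Q(x),P(x)$ to $h,Q,P$. We claim that for $i\in Q$ and $j\in P$,

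$$\sigma(x,x^i)+\sigma^*(x^j,x^{ij})\ge(2-h)(w_i-w_j). \tag{11}$$

Put $\delta=w_i-w_j\le w_i-1$. The claim is trivial if $\delta\le0$, so let $\delta>0$. If $h(x^i)\le2$, then (9) gives $\sigma(x,x^i)=2w_i-2\ge2\delta$, which suffices. Otherwise, since $h(x^i)=2w_i-h$, it gives

$$\sigma(x,x^i)\ge\max\{h,\,2\delta-h\}.$$

There are three cases.

- If $2\delta\le h$, then $\sigma(x,x^i)\ge2\delta$.
- If $\delta\ge1$, then $\sigma(x,x^i)\ge2\delta-h\ge(2-h)\delta$.
- If $h<2\delta<2$, assume by symmetry that $Z(x)=h$. Then $Z(x^j)=h+2w_j>2$ and $Z(x^{ij})=h-2\delta\in(-2,0)$. The winners of $x^{ij}$ are $P-j+i$, a majority, so $x^{ij}$ is not an upset. Thus $\{x^j,x^{ij}\}$ is a reserve edge, and its surplus is at least $2\delta-h$ by (9). Adding $\sigma(x,x^i)\ge h$ gives at least $2\delta$.

This proves (11). We sum it over $i\in Q$ and average over $j\in P$. Since $w(Q)>w(P)\ge|P|$, we obtain

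$$\begin{aligned}\sum_{i\in Q}\sigma(x,x^i)+\frac1{|P|}\sum_{i\in Q}\sum_{j\in P}\sigma^*(x^j,x^{ij})&\ge(2-h)\Big(w(Q)-\frac{|Q|}{|P|}w(P)\Big)\\&\ge(2-h)\,d(x).\end{aligned} \tag{12}$$

*Step 3: summing over upsets.* We add (12) over all upsets and check that every surplus has total coefficient at most 1.

An edge in the first sum has an upset $x$ as one end. Its other end has winners $P(x)+i$, a majority, and is not an upset. The edge therefore occurs only once in the first sums. It is not a reserve edge, so it contributes nothing to the second sums.

Now fix a reserve edge in direction $i$, and let $y$ be its end with margin above 2. Suppose it occurs as $\{x^j,x^{ij}\}$ for an upset $x$. Since $h(x^j)=h(x)+2w_j>2$, we must have $y=x^j$. Hence $x=y^j$ and $Q(y)=Q(x)+j$, with $j\in Q(y)-i$. All such upsets have the same values of $|Q(x)|$ and $|P(x)|$, and there are at most $|Q(y)|-1=|Q(x)|$ of them. The total coefficient is at most $|Q(x)|/|P(x)|<1$.

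This proves (10), and hence the lemma. □

*Proof of Theorem 1.* Let $u=U_k/\mu_k\ge0$.

Suppose first that $k=1$ or $k$ is even. We show by induction that $U_j\le u\mu_j$ for all $j\ge k-1$. The case $j=k$ holds by definition. The case $j=k-1$ follows from $U_0=0$ if $k=1$, and from $\mu_{k-1}=\mu_k$ if $k$ is even.

Assume the bound for $m-1$ and $m$, where $m\ge k$. Committees of size at most $m$ have utility at most $u\mu_m\le u\mu_{m+1}$. Write a committee of size $m+1$ as $C=M+t$, where $t$ has the smallest weight. Each worker belongs to at most $m$ of the sets $M$ and $M-i$ for $i\in M$. Lemmas 3 and 5, followed by (6), give

$$U(C)\le\frac1m\Big(U(M)+\sum_{i\in M}U(M-i)\Big)\le u\Big(\frac{\mu_m}m+\mu_{m-1}\Big)=u\mu_{m+1}.$$

This completes the induction, and $j=n$ gives the desired bound.

Now suppose that $k$ is odd. We show that $U_m\le u\mu_m$ for all odd $m\ge k$, starting from $m=k$. To pass from $m$ to $m+2$, we only need to consider committees $C$ of size $m+1$ or $m+2$. Let $M$ consist of the $m$ members of largest weight, and let $s$ be the next member. Consider the $m+2$ sets consisting of two copies of $M$ and the sets $M-i+s$ for $i\in M$. Each has size $m$, and each worker belongs to at most $m+1$ of them. Lemmas 3 and 6, followed by (6), give

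$$U(C)\le\frac{m+2}{m+1}\,U_m\le u\mu_{m+2}.$$

Thus $U_n\le u\mu_n$ for odd $n$. For even $n$, we get $U_n=U_{n+1}\le u\mu_{n+1}$, where $\mu_{n+1}=\frac{n+1}n\mu_n$ by (5). □

## 5 Tightness of the Approximation

In this section, we bound $\rho(n,k)$ from above using workers who are only slightly better than a random guess.

**Theorem 2.** *For all $1\le k\le n$, we have $\rho(n,k)\le\mu_k/\mu_n$, with equality if $k=1$, $k$ is even, or $n$ is odd. If $k$ is odd and $n$ is even, then also*

$$\rho(n,k)\le\frac{\mu_k}{\mu_n+2\mu_n/n-\mu_k/k}. \tag{13}$$

*Proof.* Fix positive numbers $v_1,\dots,v_n$. Choose accuracies with $w_i=\varepsilon v_i$, and let $R=1/\varepsilon$. By (2),

$$\lim_{\varepsilon\to0}U(C)=\mathbb E\Big|\sum_{i\in C}v_i\xi_i\Big|-\sum_{i\in C}\varphi_i.$$

With all $v_i=1$ and all $\varphi_i=0$, the ratio $U_k/U_n$ tends to $\mu_k/\mu_n$. The cases of equality follow from Theorem 1.

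For (13), take $v_1=2$ and $\varphi_1=\mu_k/k$, and let all other workers have $v_i=1$ and $\varphi_i=0$. Since $k$ is odd and $n$ is even, the formula for $\mu_j$ gives

$$\Pr[B_{k-1}=0]=\frac{\mu_k}{k},\qquad\Pr[|B_{n-1}|=1]=\frac{2\mu_n}{n}.$$

Consider the limiting utility of a committee of size at most $k$. Without worker 1, it is at most $\mu_k$. With worker 1, Eq. (3) bounds it by

$$\mathbb E\max\{2,|B_{k-1}|\}-\frac{\mu_k}k=\mathbb E\max\{1,|B_{k-1}|\}=\mu_k.$$

The limiting utility of the full committee is

$$\mathbb E\max\{2,|B_{n-1}|\}-\frac{\mu_k}k=\mu_{n-1}+\frac{2\mu_n}n-\frac{\mu_k}k.$$

As $\mu_{n-1}=\mu_n$, this proves (13). □

**Remark.** The parity exception in Theorem 1 is necessary. For every odd $k\ge3$ and $n=k+1$, the bound (13) is strictly below $\mu_k/\mu_n=1$. For example, $4/5\le\rho(4,3)\le6/7$.

**Corollary 1.** *For all $1\le k\le n$,*

$$\sqrt{\frac{k-1}n}\le\rho(n,k)\le\sqrt{\frac{k+1}n}.$$

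*Moreover, $\rho(n,k)>1/\lceil n/k\rceil$ whenever $k<n$.*

*Proof.* For odd $p\le r$, Eq. (6) expresses $\mu_p/\mu_r$ as the product of $(j-1)/j$ over $j=p+2,p+4,\dots,r$. Since $\frac{j-2}j\le\big(\frac{j-1}j\big)^2\le\frac{j-1}{j+1}$, we get

$$\sqrt{\frac pr}\le\frac{\mu_p}{\mu_r}\le\sqrt{\frac{p+1}{r+1}}.$$

Let $p$ and $r$ be the largest odd integers not exceeding $k$ and $n$, respectively. Then $\mu_k/\mu_n=\mu_p/\mu_r$ lies between the two claimed bounds. In the exceptional case of Theorem 1, we also have $\mu_k/\mu_{n+1}\ge\sqrt{k/(n+1)}\ge\sqrt{(k-1)/n}$. Theorems 1 and 2 now give the first statement.

For the second, let $q=\lceil n/k\rceil\ge2$. If $k\ge3$, then $(k-1)/n\ge(k-1)/(qk)>1/q^2$. If $k\le2$, then $r\le2q-1<q^2$, so $\rho(n,k)=1/\mu_r\ge1/\sqrt r>1/q$. □

## 6 Conclusion

We showed that limiting the committee to $k$ of $n$ workers retains a fraction of order $\sqrt{k/n}$ of the optimal utility, for arbitrary accuracies and non-negative virtual costs. To secure a fraction $\alpha$, a limit of $\lceil\alpha^2n\rceil+1$ workers is enough. The worst-case ratio is exactly $\mu_k/\mu_n$ when $k=1$, $k$ is even, or $n$ is odd.

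For odd $k\ge3$ and even $n$, a gap of at most a factor $1+1/n$ remains. We conjecture that the smaller of the two bounds in Theorem 2 is the true value. Sharp ratios for unequal priors, or for questions with more than two answers, would also be of interest.
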